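# An Ergodic Theorem for Remote Stochastic Gradients: Posterior Sampling with Label Noise in the Long Look-Ahead Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the remote stochastic gradient (RSG) method, a momentum optimizer that evaluates gradients at a look-ahead point, can sample the Bayesian posterior of an over-parameterized model. The setting is the square loss on $n$ examples, with batch size one, label noise and weight decay. No noise is added to the parameters during training. We fix the step size, tie the momentum and the weight decay to the observation distance $\eta$, and start near an interpolating solution with a small random momentum.

As $\eta\to\infty$, averages along a single trajectory of suitable polynomial length converge to expectations under the Gaussian prior conditioned on fitting the data. This requires the solutions to form a regular connected manifold without hidden conservation laws. We verify the hypotheses, for almost all labels, in tanh networks whose last hidden layer has at least $n+2$ units and whose other hidden layers have at least two. With one hidden layer and affinely spanning inputs they hold for every Gaussian prior, including ordinary weight decay. At any depth they hold for almost every Gaussian prior. The result is asymptotic and gives no mixing rate.

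## 1. Introduction and related work

Over-parameterized networks fit their training data in many ways, so their generalization depends on which solutions the optimizer visits. A long-standing proposal is that stochastic training behaves like Bayesian inference: it returns a random network conditioned on fitting the data. The proposal has experimental support [3], and networks drawn in this way can be proved to generalize [4]. The related theory falls into two categories.

The first category studies sampling. Stochastic gradient Langevin and Hamiltonian methods [5, 6, 7] target the posterior by injecting noise into every parameter direction. Mandt et al. [8] interpret SGD itself as approximate inference, using a quadratic loss and a constant noise covariance. Neither approach explains how an optimizer could explore a curved manifold of solutions along which its gradient noise vanishes.

The second category studies implicit bias on that manifold. With label noise and a small step size, SGD follows a deterministic flow that decreases the trace of the Hessian [9, 10, 11]. Heavy ball (HB) momentum has the same limiting flow in the regimes analyzed in [12, 13], and ADAM decreases a different sharpness measure [14]. In these limits the optimizer descends a regularizer and does not sample.

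Chen et al. [1] proposed RSG, which is equivalent to quasi-hyperbolic momentum [2], to control gradient noise at all curvatures at once. We show that this feature can turn the unmodified RSG update into a posterior sampler. Our contributions are as follows.

- We prove an ergodic theorem for the discrete algorithm as $\eta\to\infty$, from a randomized start near the solutions (Theorem 1). The limit is the exact, generally non-Gaussian posterior, although the noise has rank at most $n$ and the number of parameters can be arbitrarily larger. Beyond regularity and connectedness, the hypothesis is that one explicit mechanical system has no hidden conservation law.
- For analytic models in which two spectral moments of the Hessian vary independently along the solutions, we prove this hypothesis for almost every Gaussian prior (Theorem 2).
- We verify all hypotheses on the model for wide tanh networks and almost all labels (Theorem 3). This covers every Gaussian prior for one hidden layer with spanning inputs, and almost every Gaussian prior at any depth.

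To our knowledge, this is the first proof that a standard optimizer without parameter noise samples the exact posterior of an over-parameterized nonlinear network in a scaling limit.

Several ingredients are classical. Look-ahead produces curvature-dependent damping [15]. Matching friction to noise preserves a Gibbs law [7]. Stiff constraints produce a log-determinant potential and slowly varying oscillator energies [16, 17]. Brackets spread degenerate noise through a mechanical system [18, 19]. The complex poles of tanh were used by Fefferman [20] to identify networks.

## 2. Method

**Notation.** The parameter is $x\in\mathbb R^d$. The predictions on the $n<d$ training inputs are $F(x)\in\mathbb R^n$, and the labels are $y$. We write

$$J=DF,\qquad K=JJ^\top,\qquad \phi_k=\operatorname{tr}K^k,\qquad \Gamma=\{x:F(x)=y\}.$$

Where $K$ is invertible, $P=I-J^\top K^{-1}J$ is the projection onto $\ker J$. The prior is proportional to $e^{-R}$, where $R(x)=\frac12(x-\bar x)^\top\Omega(x-\bar x)$ and $\Omega\succ0$. "Almost every" refers to Lebesgue measure, and $\tilde O$ hides powers of $\log\eta$.

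At iteration $t$ we independently draw a uniform index $i_t\in[n]$ and a uniform sign $\xi_t$. The stochastic loss is

$$f_t(x)=\frac12\big(F_{i_t}(x)-y_{i_t}-\sigma\xi_t\big)^2+\frac{\sigma^2}{2\eta}R(x). \tag{1}$$

Equivalently, we sample one example from a dataset in which input $i$ occurs with the two labels $y_i\pm\sigma$. RSG in its original form [1] is

$$m_t=\beta m_{t-1}+(1-\beta)\nabla f_t(x_t-\eta\alpha m_{t-1}),\qquad x_{t+1}=x_t-\alpha m_t. \tag{2}$$

The choice $\eta=0$ is HB, and $\eta=\beta$ is Nesterov's method.

Our target is the prior conditioned on $F(x)=y$. By the coarea formula, this is the measure on $\Gamma$ given by

$$\nu(dx)=\frac1Z\frac{e^{-R(x)}}{\sqrt{\det K(x)}}\,\mathrm{vol}_\Gamma(dx), \tag{3}$$

where $Z$ is the normalizing constant.

## 3. Hyper-parameter selection guided by dynamic system analysis

This section motivates the scaling and introduces the objects used in the proofs.

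First, consider the local quadratic model. On $\Gamma$, the Hessian of the data loss is $J^\top J/n$, and the noise covariance is $\sigma^2$ times this matrix. Along an eigenvector with curvature $\lambda>0$, the deviation $e_t$ is a second-order autoregression. Put $\tau=\alpha\lambda$ and $\gamma=(1-\beta)(1+\eta\tau)$. When the recursion is stable, its stationary variance satisfies

$$\lambda\operatorname{Var}(e_t)=\frac{\sigma^2\tau}{1+\eta\tau}\cdot\frac{2-\gamma}{4-2\gamma-(1-\beta)\tau}.$$

The left side is the temperature of this direction. For HB it grows with the curvature. When $\eta\tau\gg1$ and $\gamma\ll1$, it is close to $\sigma^2/(2\eta)$ at every curvature. This explains the weight decay in (1).

Next, fix any $\alpha,\sigma>0$ and choose

$$1-\beta=\eta^{-3}. \tag{4}$$

Define

$$\varepsilon^2=\frac{n\sigma^2}{2\eta},\qquad \delta=\frac{\sigma\sqrt{\alpha/2}}{\eta^2},\qquad c=\frac{\sqrt{2\alpha}}{n\sigma}.$$

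Thus $\delta\asymp\varepsilon^4$ and $1-\beta\asymp\varepsilon^6$. Introduce the velocity $v_t=-\alpha m_{t-1}/\delta$ and the scaled residual $q=(F(x)-y)/\varepsilon$. Then (2) is exactly

$$v'=\beta v-\frac{n\delta}{\varepsilon^2}\nabla f_t(x+c\varepsilon^2v),\qquad x'=x+\delta v'. \tag{5}$$

Let $\Pi_\varepsilon$ be the probability measure proportional to $e^{-\mathcal H}dx\,dv$, where

$$\mathcal H=\tfrac12|q|^2+\tfrac12|v|^2+R(x).$$

On functions of $(x,q,v)$, with time step $\delta$, the generator of (5) is approximately $\varepsilon^{-1}\mathcal A_0+\mathcal A_1+c\mathcal S$. Here

$$
\begin{aligned}
\mathcal A_0&=(Jv)\cdot\nabla_q-(J^\top q)\cdot\nabla_v,\\
\mathcal A_1&=v\cdot\nabla_x-\nabla R\cdot\nabla_v,\\
\mathcal S&=\sum_i\big(\nabla F_i\cdot(\nabla_v-v)\big)\big(\nabla F_i\cdot\nabla_v\big).
\end{aligned}
$$

These describe fast oscillation across $\Gamma$, slow motion, and a heat bath acting only on the normal velocity. The friction in $\mathcal S$ comes entirely from the remote observation.

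Finally, consider the directions along $\Gamma$, which the bath does not touch. The oscillation frequencies depend on position through the spectrum of $K$. Fluctuations of the oscillator energies therefore exert forces along $P\nabla\phi_k$. The main task is to prove that these forces bring all remaining directions to equilibrium.

## 4. Convergence analysis

Identify the tangent and cotangent bundles of $\Gamma$ by the metric, and write $\{\cdot,\cdot\}$ for the Poisson bracket. For $(x,p)\in T\Gamma$ set

$$H_\Gamma(x,p)=\tfrac12|p|^2+R(x)+\tfrac12\log\det K(x).$$

A *hidden conservation law* is a bounded measurable function $u$ on $T\Gamma$ satisfying, as a distribution,

$$\{u,H_\Gamma\}=0,\qquad \{u,\phi_k\}=0\quad(k\in[n]). \tag{6}$$

We use the following assumptions.

**A1.** $F$ is smooth, and its derivatives up to order three have polynomial growth.

**A2.** $\Gamma$ is nonempty and connected, $J$ has rank $n$ on $\Gamma$, and

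$$Z_\varepsilon:=\int(2\pi\varepsilon^2)^{-n/2}e^{-|F-y|^2/(2\varepsilon^2)-R}\,dx\longrightarrow Z<\infty.$$

**A3.** Every hidden conservation law is constant almost everywhere.

**A4.** The law of $(x_1,v_1)$ is at most $C\Pi_\varepsilon$, with $C$ independent of $\eta$.

If $J$ has rank $n$ almost everywhere, the rank and limit conditions in A2 hold for almost every $y$. The first follows from Sard's theorem. The second holds because $Z_\varepsilon$ is the Gaussian mollification of the integrable function $y\mapsto Z$.

A4 permits a start arbitrarily close to any solution $x^\circ\in\Gamma$. Fix any $\rho>0$, and draw $(x_1,v_1)$ uniformly from

$$\{|x-x^\circ|\le\rho,\ |q|\le\rho,\ |v|\le\rho\}.$$

Both this law and $\Pi_\varepsilon$ have density of order $\varepsilon^{-n}$ on that set.

**Theorem 1.** *Assume A1–A4, and fix $\alpha,\sigma>0$ and $2<\kappa<5/2$. Run RSG with (1), (2) and (4) for $T=T(\eta)$ iterations, where $T/\eta^2\to\infty$ and $T\le\eta^\kappa$. For every bounded continuous $\varphi:\mathbb R^d\to\mathbb R$,*

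$$\lim_{\eta\to\infty}\mathbb E\left(\frac1T\sum_{t=1}^T\varphi(x_t)-\int\varphi\,d\nu\right)^2=0.$$

Thus one trajectory reproduces the whole posterior. The limit does not depend on the step size, the noise level or the starting solution. The algorithm never estimates a covariance or the determinant in (3).

A3 fails, for example, when the model and the prior share a continuous rotation symmetry that moves points of $\Gamma$, because angular momentum is then conserved. The next theorem shows that failure is exceptional.

**Theorem 2.** *Let $F$ be real analytic, and let $\Gamma$ be connected with $J$ of rank $n$ on it. Suppose that $P\nabla\phi_1$ and $P\nabla\phi_2$ are linearly independent at some point of $\Gamma$.*

*(a) A3 holds for almost every $(\bar x,\Omega)$.*

*(b) If also every $n$ columns of $J$ are independent at some point of $\Gamma$, then A3 holds for almost every $\bar x$ and diagonal $\Omega$.*

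For tanh networks, all conditions on the model can be verified.

**Theorem 3.** *Consider a fully connected tanh network with biases and a scalar affine output, on $n\ge2$ distinct inputs. Suppose every hidden layer has at least two units, and the last has at least $n+2$. Then A1–A3 hold in the following cases.*

*(a) One hidden layer, with inputs not contained in an affine hyperplane: for every Gaussian prior and almost every $y$.*

*(b) Any depth: for almost every $y$, and then almost every Gaussian prior. For almost every choice of inputs, the same holds within the priors with diagonal covariance.*

In case (a), suppose the labels come from a teacher $x^*$ drawn from the prior. Then $y=F(x^*)$ has a density, so Theorem 1 applies almost surely under A4. By bounded convergence, the trajectory average estimates $\varphi(x^*)$ with mean squared error tending to the smallest possible for any algorithm. This includes clipped predictions at test inputs.

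The proofs are given in the supplementary materials below.

## 5. Conclusions

A remote observation creates friction with the same matrix structure as label noise. Under A1–A4 and the scaling (4), this is enough for RSG to sample the exact interpolating posterior, and wide tanh networks satisfy the conditions as stated in Theorem 3. The result concerns time averages from a randomized start, with $\beta$ very close to one. Quantitative mixing bounds, exactly zero initial momentum, and isotropic weight decay in deep networks remain open.

# Supplementary materials

## A. One step of the chain

Write $\Phi_{i,\xi}$ for the map (5), and $\mathcal P\psi=\mathbb E_{i,\xi}[\psi\circ\Phi_{i,\xi}]$. Set

$$E=\log^2\varepsilon,\qquad \mathcal D=\{\mathcal H\le E\},\qquad \mathcal D'=\{\mathcal H\le E-1\},\qquad \omega=Jv.$$

By A2, the normalizing constant of $\Pi_\varepsilon$ has order $\varepsilon^n$. The mass outside $\mathcal D'$ is therefore $O(\varepsilon^{-n}e^{-E/2})$, which is smaller than every power of $\varepsilon$. We may discard it when integrating bounded functions.

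We also regard $\Pi_\varepsilon$ as the law of $(x,q,v)$. Use $F$ as part of a local coordinate system near $\Gamma$. Together with $Z_\varepsilon\to Z$, this gives

$$\Pi_\varepsilon\longrightarrow\Pi:=\nu\otimes N(0,I_n)\otimes N(0,I_d) \tag{7}$$

against compactly supported continuous functions. Since $\Pi$ is a probability measure, the convergence is weak.

**Lemma 1.** *Under A1 and A2, the following hold for small $\varepsilon$.*

*(a) For $\psi\in C_c^\infty(\mathbb R^{2d+n})$, uniformly on $\mathcal D$,*

$$\mathcal P\psi-\psi=\delta(\varepsilon^{-1}\mathcal A_0+\mathcal A_1+c\mathcal S)\psi+\tilde O(\varepsilon^5).$$

*(b) On $\mathcal D'$, the image of $\Pi_\varepsilon|_{\mathcal D}$ under $\Phi_{i,\xi}$ has density $1+\xi\sqrt{2nc\delta}\,\omega_i+\tilde O(\varepsilon^3)$ relative to $\Pi_\varepsilon$.*

*(c) $\|\Pi_\varepsilon\mathcal P-\Pi_\varepsilon\|_{\rm TV}=\tilde O(\varepsilon^5)$.*

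*Proof.* On $\{\mathcal H\le2E\}$, the variables and the derivatives in A1 are $\tilde O(1)$. Put $\dot x=x+c\varepsilon^2v$ and $k=v'-v$. Since $F_i(\dot x)-y_i=\varepsilon q_i+c\varepsilon^2\omega_i+\tilde O(\varepsilon^4)$,

$$k=\xi\sqrt{2nc\delta}\,\nabla F_i(\dot x)-n\delta\Big(\frac{q_i}\varepsilon+c\omega_i\Big)\nabla F_i-\delta\nabla R+\tilde O(\varepsilon^5). \tag{8}$$

Moreover,

$$x'-x=\delta v+\tilde O(\varepsilon^6),\qquad q'-q=\frac\delta\varepsilon\omega+\tilde O(\varepsilon^5),\qquad \mathbb E\,kk^\top=2c\delta J^\top J+\tilde O(\varepsilon^5).$$

Taylor's formula, whose cubic remainder is $\tilde O(\varepsilon^6)$, gives (a).

The map $\Phi_{i,\xi}$ is a change of velocity followed by a volume-preserving shear. Differentiating (5) gives

$$\partial_vk=-nc\delta\big(\nabla F_i\nabla F_i^\top-\sigma\xi\nabla^2F_i\big)+\tilde O(\varepsilon^5). \tag{9}$$

The velocity sections of $\mathcal D$ are balls, so $\Phi_{i,\xi}$ is injective on $\mathcal D$. Given $(x',v')\in\mathcal D'$, set $x=x'-\delta v'$ and solve $v=v'-k(x,v)$ by contraction on the unit ball around $v'$. One step changes $\mathcal H$ by $o(1)$, so this preimage lies in $\mathcal D$.

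The density in (b) is consequently

$$j_{i,\xi}=\frac{e^{\mathcal H(x',v')-\mathcal H(x,v)}}{\det(I+\partial_vk)}.$$

Evaluating the right sides of (8) and (9) at the new state changes them by $\tilde O(\varepsilon^6)$. For the rest of this proof, all quantities are evaluated at the new state. The energy difference is

$$v\cdot k-\tfrac12|k|^2+\frac\delta\varepsilon q\cdot\omega+\delta v\cdot\nabla R+\tilde O(\varepsilon^6).$$

Here $\frac12|k|^2=nc\delta|\nabla F_i|^2+\tilde O(\varepsilon^5)$, which cancels the corresponding term of the determinant. Hence

$$\log j_{i,\xi}=\xi b_i+\frac\delta\varepsilon(q\cdot\omega-nq_i\omega_i)-nc\delta\omega_i^2+\tilde O(\varepsilon^5),$$

where $b_i=\sqrt{2nc\delta}\,\omega_i+\tilde O(\varepsilon^4)$ does not depend on $\xi$. This proves (b).

Exponentiate and average over $\xi$. The term $b_i^2/2$ cancels $-nc\delta\omega_i^2$. Averaging over $i$ then cancels the term with coefficient $\delta/\varepsilon$. Thus $\mathbb E j_{i,\xi}=1+\tilde O(\varepsilon^5)$ on $\mathcal D'$, which proves (c). ∎

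## B. Proof of Theorem 1

We may assume $|\varphi|\le1$ and $\int\varphi\,d\nu=0$. Define $u_M=M^{-1}\sum_{t=0}^{M-1}\mathcal P^t\varphi$. We first prove that

$$\int\varphi u_M\,d\Pi_\varepsilon\to0\quad\text{whenever }M\delta\to\infty. \tag{10}$$

We have $|u_M|\le1$ and $|\mathcal Pu_M-u_M|\le2/M=o(\delta)$. By (7), every subsequence has a further subsequence on which $u_M\Pi_\varepsilon\to u\Pi$ weakly, with $|u|\le1$. It suffices to show that each such $u$ is constant.

**Step 1: two approximate identities.** Write $\Delta g=g\circ\Phi_{i,\xi}-g$. Lemma 1(c) gives

$$\int\mathbb E(\Delta u_M)^2d\Pi_\varepsilon=\int\Big[\mathcal P(u_M^2)-u_M^2-2u_M(\mathcal Pu_M-u_M)\Big]d\Pi_\varepsilon=o(\delta). \tag{11}$$

For $\psi\in C_c^\infty$, average and integrate the identity

$$\Delta(u_M\psi)=u_M\Delta\psi+\psi\Delta u_M+\Delta u_M\Delta\psi.$$

The left side contributes $o(\delta)$ by Lemma 1(c), and the second term on the right contributes $O(1/M)$. Since $\Delta\psi=O(\sqrt\delta)$ on $\mathcal D$, the last term contributes $o(\delta)$ by (11) and Cauchy–Schwarz. Lemma 1(a) now yields

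$$\int u_M(\varepsilon^{-1}\mathcal A_0+\mathcal A_1+c\mathcal S)\psi\,d\Pi_\varepsilon\to0. \tag{12}$$

**Step 2: the normal variables.** Integrate the same product identity for a fixed $i$ and $\xi=1$, and divide by $\sqrt{2nc\delta}$. Both terms containing $\Delta u_M$ tend to zero by (11). Apply Lemma 1(b) on the left and (8) on the right. In the limit,

$$\int u\,\nabla F_i\cdot(\nabla_v\psi-v\psi)\,d\Pi=0.$$

Write $v=p+b$, where $p=Pv$. The last identity says that $u$ does not depend on $b$. It also implies $\int u\,\mathcal S\psi\,d\Pi=0$.

Multiplying (12) by $\varepsilon$ gives $\int u\,\mathcal A_0\psi\,d\Pi=0$. The field $\mathcal A_0$ rotates $(q,v)$ and preserves $\Pi$, so $\mathcal A_0u=0$. Since $u$ is independent of $b$, this reads $(Jb)\cdot\nabla_qu=0$. The map $b\mapsto Jb$ is onto, so $\nabla_qu=0$.

Thus $u=u(x,p)$ is a function on $T\Gamma$. By (12),

$$\int u\,\mathcal A_1\psi\,d\Pi=0\quad\text{whenever }\mathcal A_0\psi\equiv0. \tag{13}$$

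**Step 3: the tangential variables.** Let $\chi(x,p)$ be smooth and compactly supported, with $K$ invertible on its support. Regard it as the function $\chi(x,P(x)v)$. For $k\in[n]$, set

$$\Theta_k=\tfrac12q^\top K^kq+\tfrac12\omega^\top K^{k-1}\omega-\phi_k.$$

We have $\mathcal A_0q=\omega$, $\mathcal A_0\omega=-Kq$ and $\mathcal A_0(Pv)=0$. Hence $\mathcal A_0$ annihilates $\chi$ and $\chi\Theta_k$. Both may be used in (13): multiply by a cutoff in the invariant $|q|^2+|v|^2$, and remove the cutoff by dominated convergence.

Let $\langle\cdot\rangle$ denote the Gaussian average over $(q,b)$ at fixed $(x,p)$. For $k\ge0$ define

$$h_k=P\sum_{i,j}(K^{k-1})_{ij}\nabla^2F_i\nabla F_j.$$

Then $h_0=\frac12P\nabla\log\det K$, and $h_k=P\nabla\phi_k/(2k)$ for $k\ge1$. The chain rule gives

$$\mathcal A_1\chi=v\cdot\nabla_x\chi+\big((\partial_vP)v-P\nabla R\big)\cdot\nabla_p\chi,$$

where $\partial_v$ now denotes differentiation in $x$ along $v$. Differentiating $P\nabla F_i=0$ gives

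$$(\partial_bP)\nabla F_i=-P\nabla^2F_i\,b. \tag{14}$$

Since $\langle bb^\top\rangle=J^\top K^{-1}J$, it follows that

$$\langle\mathcal A_1\chi\rangle=p\cdot\nabla_x\chi+\big((\partial_pP)p-h_0-P\nabla R\big)\cdot\nabla_p\chi.$$

The term $(\partial_pP)p$ is the acceleration of a geodesic on $\Gamma$. The right side is therefore the derivative of $\chi$ along the Hamiltonian flow of $H_\Gamma$. That flow preserves the marginal of $\Pi$ on $T\Gamma$, which is proportional to $e^{-H_\Gamma}$. By (13), $\{u,H_\Gamma\}=0$.

Next, Gaussian moments give

$$\langle\Theta_k\rangle=0,\qquad \langle\Theta_kb\rangle=0,\qquad \langle\Theta_kbb^\top\rangle=J^\top K^{k-1}J.$$

With (14), these imply $\langle\Theta_k\mathcal A_1\chi\rangle=-h_k\cdot\nabla_p\chi$. Also,

$$\mathcal A_1\Theta_k=\tfrac12q^\top(\partial_vK^k)q+\tfrac12\omega^\top(\partial_vK^{k-1})\omega+\omega^\top K^{k-1}\mathcal A_1\omega-\partial_v\phi_k,$$

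where $\mathcal A_1\omega_i=v^\top\nabla^2F_i\,v-\nabla F_i\cdot\nabla R$. Use $\langle\omega\omega^\top\rangle=K$ and $\langle b\omega^\top\rangle=J^\top$. The four terms average to $p\cdot h_k$ multiplied by $k$, $k-1$, $2$ and $-2k$, respectively. Therefore

$$\langle\mathcal A_1(\chi\Theta_k)\rangle=-h_k\cdot(\nabla_p\chi-p\chi).$$

Equation (13) and Gaussian integration by parts give $h_k\cdot\nabla_pu=0$, that is, $\{u,\phi_k\}=0$. By A3, $u$ is constant. This proves (10).

**Step 4: trajectory averages.** Suppose first that the initial law is $\Pi_\varepsilon$. By Lemma 1(c), the law at every time $t\le T$ is within $\tilde O(T\varepsilon^5)=o(1)$ of $\Pi_\varepsilon$ in total variation. The Markov property gives

$$\mathbb E\Big(\frac1T\sum_{t=1}^T\varphi(x_t)\Big)^2\le\frac2{T^2}\sum_{M=1}^TM\Big|\int\varphi u_M\,d\Pi_\varepsilon\Big|+o(1).$$

Fix $\theta>0$. Since $T\delta\to\infty$, (10) holds uniformly over $\theta T\le M\le T$. The other terms contribute $O(\theta^2)+o(1)$. Letting $\theta\to0$ proves the result for this initial law. Under A4, the expectation is at most $C$ times larger. ∎

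## C. Proof of Theorem 2

We use two facts about a solution $u$ of (6).

**(F1)** By the Jacobi identity, the smooth functions that Poisson commute with $u$ are closed under brackets.

**(F2)** If $u$ is almost everywhere independent of $p$, then it is constant. Indeed, the first equation of (6) becomes $p\cdot\nabla u=0$, and $\Gamma$ is connected.

Let $r=d-n$. Let $\Gamma'\subset\Gamma$ be the open set where the independence hypotheses hold. By analyticity it has full measure. Parametrize priors by $(\ell,\Omega)$ with $\ell=\Omega\bar x$, and allow all symmetric $\Omega$, or all diagonal $\Omega$ in case (b).

Let $X$ be the Hamiltonian vector field of $H_\Gamma$. By (F1), the functions

$$X^j\phi_k,\qquad 0\le j<2r,\quad k=1,2,$$

commute with $u$. Let $\mathcal B$ be the analytic set of $(x,p,\ell,\Omega)$, with $x\in\Gamma'$, at which their differentials on $T\Gamma$ have rank less than $2r$. We show that $\mathcal B$ has codimension at least two.

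**Reduction to a linear system.** Fix $(x,p)$ and $g=\Omega x-\ell$. The maximal minors of these differentials are polynomials in $\Omega$. Put $B=P\Omega P|_{T_x\Gamma}$ and $c_k=P\nabla\phi_k(x)$.

Take a chart centered at $x$ and orthonormal there. Replace $\Omega$ by $L^2\Omega$, keeping $g$ fixed, and magnify position and time by $L$. As $L\to\infty$, the equation of motion converges to $z''=-Bz$, and $L(\phi_k-\phi_k(x))$ converges to $c_k\cdot z$. Both convergences hold locally with all derivatives. After scaling by powers of $L$, the differentials of $X^{2j}\phi_k$ and $X^{2j+1}\phi_k$ therefore converge to

$$c_k^\top(-B)^jdz\quad\text{and}\quad c_k^\top(-B)^jdz'.$$

Let $\mathcal O(\Omega)$ be the matrix with rows $c_k^\top B^j$, for $j<r$ and $k=1,2$. It follows that the square of each nonzero maximal minor of $\mathcal O$ is, up to sign, the top homogeneous part of one of our polynomials. A nonconstant common factor of those polynomials would thus force the complex set

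$$\mathcal N=\{\Omega:\operatorname{rank}\mathcal O(\Omega)<r\}$$

to contain a hypersurface.

**The set $\mathcal N$ has codimension at least two.** We use the eigenvector test [21]. For $\Omega\in\mathcal N$, the kernel of $\mathcal O$ is $B$-invariant by Cayley–Hamilton. Hence there are complex $z\ne0$, $\lambda$ and $w$ with

$$Jz=0,\qquad c_1\cdot z=c_2\cdot z=0,\qquad \Omega z=\lambda z+J^\top w.$$

If $r=2$, there is no such $z$. Otherwise, in case (a), the direction of $z$ has $r-3$ parameters and $(\lambda,w)$ has $n+1$. The last equation imposes $d$ independent linear conditions on $\Omega$. The codimension is at least $d-(r-3)-(n+1)=2$.

In case (b), fix the support $S$ of $z$, and put $s=d-|S|$. Let $\varrho$ be the rank of the columns indexed by $S$ in the matrix with rows $J,c_1^\top,c_2^\top$. The hypotheses give $n\ge2$, $|S|>n$ and $\varrho\ge\max(n,n+2-s)$. The direction of $z$ has $|S|-\varrho-1$ parameters. Since $J^\top w$ vanishes outside $S$, the vector $w$ has $n-\min(n,s)$ parameters. Together with $\lambda$, they determine the $|S|$ diagonal entries of $\Omega$ on $S$. The codimension is at least

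$$\varrho-n+\min(n,s)\ge2.$$

**Conclusion.** Our polynomials are not all zero and have no common factor, so their common real zero set has codimension at least two. This holds for every $(x,p,g)$. Hence $\mathcal B$ is a countable union of submanifolds of codimension at least two.

By Sard's theorem, for almost every prior the same is true of its slice in $T\Gamma'$. This slice is closed and null, and removing it does not disconnect any ball. Outside it, $u$ is annihilated by a spanning family of vector fields, so it is locally constant. Thus $u$ is almost everywhere independent of $p$, and (F2) proves A3. ∎

## D. Proof of Theorem 3

A1 is immediate. Write

$$F_i=a_0+\sum_{j=1}^ma_j\tanh(w_j\cdot s_i).$$

Here $s_i$ is the input of the last hidden layer, with a coordinate $1$ appended. It depends on the earlier parameters $\vartheta$. Distinct $s_i$ are non-parallel.

We repeatedly use a consequence of the coarea formula: a null subset of $\mathbb R^d$ meets almost every regular level set of $F$ in a null set.

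### D.1. Verification of A2

If the inputs of a layer are distinct, so are its outputs, unless its weight matrix annihilates one of their differences. Each such condition has codimension equal to the width, which is at least two. Therefore the set $\mathcal V$ of $\vartheta$ for which the $s_i$ are distinct is open, connected and of full measure.

Fix $\vartheta\in\mathcal V$. The functions $w\mapsto\tanh(w\cdot s_i)$ are linearly independent, since each has a complex pole at which the others are regular. So any $n$ generic neurons give independent feature vectors in $\mathbb R^n$.

The set of $(w_1,\dots,w_m)$ whose feature vectors span $\mathbb R^n$ is connected. To see this, perturb two configurations slightly so that every $n$ of their $2m$ feature vectors are independent. Then move the neurons from one configuration to the other one at a time. The stationary neurons always span.

Letting $\vartheta$ vary gives an open connected set of hidden parameters with full measure. Over it, $J$ has rank $n$, and the solutions of $F=y$ form an affine bundle, which is connected. For almost every $y$, this bundle has full measure in $\Gamma$ and hence is dense. Thus $\Gamma$ is nonempty and connected. The remark after A4 gives the rest of A2.

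### D.2. Arbitrary depth

Fix $\vartheta\in\mathcal V$, and choose the first $m-2$ neurons with spanning features. Give the last two a common weight vector $w$ and output weights $a$ and $-a$. Then $F$ does not depend on $(a,w)$, while

$$K=K_0(w)+2a^2M(w),\qquad M_{il}=\tanh'(w\cdot s_i)\tanh'(w\cdot s_l)\,s_i\cdot s_l.$$

Suppose $d\phi_1\wedge d\phi_2$ vanished identically in $(a,w)$. The coefficient of $a^5$ in $\partial_a\phi_1\nabla_w\phi_2-\partial_a\phi_2\nabla_w\phi_1$ would then force $\operatorname{tr}M^2/(\operatorname{tr}M)^2$ to be constant. At $w=0$ this ratio is less than one. Along a ray orthogonal to $s_1$ and to no other $s_i$, it tends to one. This is a contradiction.

Hence $(F,\phi_1,\phi_2)$ has rank $n+2$ somewhere, and so almost everywhere. Theorem 2(a) applies for almost every $y$. By Fubini's theorem, for almost every $y$, A2 also holds for almost every prior in either family.

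For diagonal priors we use Fefferman's uniqueness theorem [20]: among fully connected tanh networks with weights outside a closed null set, two networks with the same input–output map differ only by permutations and sign changes of neurons. His networks also apply the activation at the output, which is immaterial because tanh is injective.

Maximize the Jacobian rank over these weights and all finite lists of inputs. If the maximum were less than $d$, the constant rank theorem would give a continuum of weights with the same input–output map. Hence, at some parameter, the $d$ partial derivatives are linearly independent analytic functions of the input. For almost every choice of $n$ inputs, all $n\times n$ minors of $J$ are therefore nonzero at that parameter, and so almost everywhere. Theorem 2(b) applies for almost every $y$. This proves part (b).

### D.3. One hidden layer and an arbitrary Gaussian prior

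Now the $s_i$ are fixed and span their ambient space. For functions of $x$, define

$$[\phi,\psi]=\nabla\phi^\top P\nabla\psi.$$

On $\Gamma$ this equals $\{\phi,\{\psi,H_\Gamma\}\}$. Let $\mathcal F$ be the closure of $\{\phi_1,\dots,\phi_n\}$ under this operation. By (F1), a solution of (6) satisfies $P\nabla\phi\cdot\nabla_pu=0$ for all $\phi\in\mathcal F$. By (F2), it suffices to prove that these gradients span $\ker J$ almost everywhere.

All members of $\mathcal F$ extend meromorphically to $\mathbb C^d$, with dot products extended bilinearly. It is therefore enough to find one complex point where $K$ is invertible and the gradients span. A corresponding minor is then a nonzero meromorphic function, and it is nonzero almost everywhere on $\mathbb R^d$.

On a complex level set, enlarge $\mathcal F$ to the class $\widehat{\mathcal F}$ of functions that are locally holomorphic functions of finitely many of its members. By the chain rule, $\widehat{\mathcal F}$ is closed under $[\cdot,\cdot]$ and has the same span of differentials. It contains every simple eigenvalue of $K$.

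**Flattening a level set.** For $i\le n$, put

$$t_i=w_i\cdot s_i-\frac{\pi\sqrt{-1}}2,\qquad G_i=a_0+\sum_{j\ne i}a_j\tanh(w_j\cdot s_i).$$

Then $F_i=a_i\coth t_i+G_i$. In the affine space $\mathcal L=\{t_1=\dots=t_n=0\}$, choose a small closed ball on which:

- no $w_j\cdot s_i$ with $j\ne i$ is a pole;
- $a_1,\dots,a_n$ are nonzero, and the numbers $|s_i|^2/a_i^2$ are distinct.

The first condition is possible because the $s_i$ are non-parallel.

For small $\theta\neq0$, the level set $F_1=\dots=F_n=1/\theta$ is given by $\tanh t_i=\theta a_i/(1-\theta G_i)$. By the implicit function theorem, it contains a graph over the ball, in the directions orthogonal to $\mathcal L$, with

$$t_i=\theta a_i(1+\theta G_i)+O(\theta^3).$$

Here and below, $G_i$ is evaluated on $\mathcal L$. The induced bilinear form differs from the flat form by $O(\theta^2)$. From

$$\nabla F_i=-a_i\sinh^{-2}(t_i)\nabla t_i+\coth(t_i)\nabla a_i+\nabla G_i$$

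we obtain

$$\theta^4K=\operatorname{diag}\big(|s_i|^2a_i^{-2}(1-4\theta G_i)\big)+O(\theta^2).$$

The eigenvalues $\lambda_i$ of $K$ are thus simple and nonzero. With a suitable branch of the square root, $\widehat{\mathcal F}$ contains

$$A_i=|s_i|(\theta^4\lambda_i)^{-1/2}=a_i(1+2\theta G_i)+O(\theta^2).$$

These are uniform estimates of holomorphic functions, so they can be differentiated inside the ball. Since $G_i$ does not depend on $a_i$,

$$[A_i,A_i]=1+4\theta G_i+O(\theta^2).$$

Consider the locally uniform limits of members of $\widehat{\mathcal F}$ as $\theta\to0$. They are closed under linear combinations, products and the flat bracket on $\mathcal L$. They include $a_i$ and $G_i=\lim([A_i,A_i]-1)/(4\theta)$ for $i\le n$. It remains to show that their differentials span at one point of the ball, since full rank then persists for small $\theta$.

**Recovering all coordinates.** For distinct $i,j\le n$, we have $[a_j,G_i]=\tanh(w_j\cdot s_i)$. The differentials of these functions and of the $a_j$ span the coordinates of the first $n$ neurons in $\mathcal L$. Subtracting products from $G_i$ gives the limit function

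$$a_0+\sum_{j>n}g_{i,1}(a_j,w_j),\qquad g_{i,1}(a,w)=a\tanh(w\cdot s_i). \tag{15}$$

Define $g_{i,k+1}=\nabla g_{i,1}\cdot\nabla g_{i,k}$. Repeated brackets of (15) give $\sum_{j>n}g(a_j,w_j)$ for every $g$ in

$$\mathcal G=\operatorname{span}\{g_{i,k}:i\le n,\ k\ge2\}.$$

We claim that every finite-codimensional subspace of $\mathcal G$ has spanning differentials at a generic $(a,w)$.

Fix $i$ and put $t=w\cdot s_i$. The function $g_{i,k}$ depends only on $(a,t)$ and is a polynomial of degree $k$ in $a$. Its leading coefficient satisfies

$$Q_1=\tanh t,\qquad Q_{k+1}=|s_i|^2\tanh'(t)\,Q_k'.$$

Thus $Q_k$ has a pole of order $3k-2$ at each pole of tanh. A finite-codimensional subspace contains two combinations of the $g_{i,k}$ with different degrees $k\ne l$ in $a$. The leading coefficient of their Jacobian in $(a,t)$ is a nonzero multiple of

$$kQ_kQ_l'-lQ_k'Q_l.$$

This is not identically zero, because its leading Laurent coefficient is proportional to $k(3l-2)-l(3k-2)=2(l-k)$. The subspace therefore generically spans $da$ and $d(w\cdot s_i)$. Taking all $i$ proves the claim.

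Now choose neurons $n+1,\dots,m$ successively, staying inside the ball. At each step, apply the claim to the functions in $\mathcal G$ whose differentials vanish at the neurons already chosen. This gives a block triangular Jacobian of full rank in all these neurons. Finally, (15) supplies the coordinate $a_0$.

The limiting differentials therefore span all of $\mathcal L$. Hence A3 holds for almost every $y$, which proves part (a). ∎
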